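# Exact Mean-Standard Deviation Flows With Independent Arc Costs From O(m log m) Mean-Variance Subproblems

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider the mean-standard deviation minimum cost flow (MSDMCF) problem on a network with $m$ arcs and independent arc costs. When all variances are positive, its solution is known to solve a mean-variance minimum cost flow (MVMCF) problem for one particular weight. Existing methods approximate this weight by root finding. We give a deterministic algorithm that finds the weight and the optimal flow exactly from $O(m\log m)$ MVMCF subproblems, whatever the means, variances, demands and capacities. The remaining work is $O(m^4\log m)$ arithmetic operations and one square root. Zero variances are allowed, in which case the weight may be infinite. We also show that any deterministic search which learns the risk parameter only through the sign of the root function needs $\Omega(m)$ sign tests to locate the correct piece of the solution path. Our count is therefore optimal up to a logarithmic factor among such searches. The same algorithm solves the variance-constrained minimum cost flow problem.

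## 1 INTRODUCTION

In the minimum cost flow (MCF) problem with random arc costs, a decision-maker may wish to trade expected cost against its spread. If costs are independent and spread is measured by variance, the objective is a separable convex quadratic. Végh [12] minimizes such objectives exactly in $O(m^4\log m)$ operations, and Cui, Li and Miao [2] recently extended strong polynomiality to constraint matrices with small integer entries. If spread is measured by standard deviation, the objective couples all arcs, and these algorithms do not apply directly.

Gokalp, Boyles and Unnikrishnan [4] connect the two models. For positive variances, their Theorems 1 and 2 show that the MSDMCF problem with weight $\bar\lambda$ is solved by the MVMCF solution $\mathbf x_\lambda$ at the unique root of

$$f(\lambda)=2\lambda\sqrt{\mathbf x_\lambda^T\mathbf V\mathbf x_\lambda}-\bar\lambda ,$$

where $\mathbf V$ is the covariance matrix. They approach the root by bisection and Newton's method, and they remark that they know of no strongly polynomial algorithm. Earlier, Atamtürk and Gómez [1] gave an equivalent reformulation for general polyhedra and semidefinite covariances, with coordinate descent and bisection algorithms. All of these methods stop at a tolerance. Neither paper bounds the number of subproblems needed for an exact solution.

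There are two general routes to an exact solution. One is to trace the whole solution path, as Klimm and Warode [7] do for parametric demands. Such paths can have exponentially many pieces [3, 14]. The other is Megiddo's parametric search [8], which Holzhauser, Krumke and Thielen [6] apply to linear flows with a budget constraint. It simulates an algorithm at the unknown parameter, and solves subproblems to settle each successive batch of comparisons. Végh's algorithm has $O(m\log m)$ phases of $O(m)$ successive augmentations. Even with each shortest path computation batched, the bound obtained by simulating it would be at least quadratic in $m$.

In this paper, we show that $O(m\log m)$ subproblems suffice. Our tools include the no-gain property of resistor networks [13], which is closely related to the proximity theorems of [5, 10], and Minty's painting argument [9]. The idea of solving a linear system to skip an empty range of magnitudes comes from Vavasis and Ye [11] and from Végh's trial step [12]. What is new is a search that refines flows and dual variables at all magnitudes at once. There are $O(m^2)$ relevant pairs of magnitudes, and each round settles a whole diagonal of this grid.

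Section 2 states the problem and the main theorems. Section 3 gives the algorithm and its analysis. Section 4 treats other risk criteria, Section 5 proves the lower bound, and Section 6 concludes.

## 2 PROBLEM STATEMENT

### 2.1 Problem formulation

Consider a directed network with $m\ge2$ arcs and no isolated nodes. Each arc $a$ has a mean cost $\mu_a$, a variance $v_a\ge0$ and a finite capacity $u_a$. Let $\mathcal X$ be the set of flows $\mathbf 0\le\mathbf x\le\mathbf u$ that meet the node demands, and assume it is nonempty. Write $\mathbf V=\mathrm{diag}(v_a)$ and $V(\mathbf x)=\mathbf x^T\mathbf V\mathbf x$. For $\bar\lambda>0$, the problem is

$$\min_{\mathbf x\in\mathcal X}\ \boldsymbol\mu^T\mathbf x+\bar\lambda\sqrt{V(\mathbf x)}. \tag{MSDMCF}$$

We index the mean-variance problems $\min\boldsymbol\mu^T\mathbf x+\lambda V(\mathbf x)$ by $t=1/(2\lambda)$:

$$\min_{\mathbf x\in\mathcal X}\ t\,\boldsymbol\mu^T\mathbf x+\tfrac12V(\mathbf x). \tag{MV(t)}$$

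Let $\mathbf x(t)$ be an optimal flow. All optimal flows agree on the arcs with $v_a>0$, so $V(\mathbf x(t))$ is well defined. We take $\mathbf x(0)$ to have least mean among the flows of least variance. Finding it costs one additional linear MCF problem, which we count as a subproblem.

### 2.2 Proposed approach

A search keeps a closed *current interval*, initially $[0,t_{\max}]$. A *query* names an interior point. The answer is "left" or "right", and the interval is replaced by its part on that side. The next theorem holds for arbitrary answers.

**Theorem 1.** *For every instance as above and every $t_{\max}>0$, a deterministic search ends with vectors $\mathbf p,\mathbf d$ such that $\mathbf p+t\mathbf d$ is optimal for MV($t$) throughout the final interval. It uses $O(m\log m)$ queries, $O(m)$ MVMCF subproblems, and $O(m^4\log m)$ further arithmetic operations and comparisons. On rational input, all numbers have polynomial size, provided the subproblem solver has this property.*

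Our contributions are the following.

1. We locate the required piece of the mean-variance path with a number of queries that is nearly linear in $m$ and independent of the data (Theorem 1).
2. We deduce exact algorithms for MSDMCF and for a variance constraint (Theorem 2 and Corollary 1).
3. We show that the number of queries cannot be reduced by more than a logarithmic factor (Theorem 3).

### 2.3 Relevance to the MSDMCF

**Theorem 2.** *With independent arc costs and variances $v_a\ge0$, MSDMCF can be solved exactly with $O(m\log m)$ MVMCF subproblems, $O(m^4\log m)$ further operations and one square root.*

*Proof.* Take $t_{\max}=(1+V(\mathbf u))/\bar\lambda$. Answer a query $t$ by solving MV($t$), and say "right" exactly when

$$V(\mathbf x(t))\ge\bar\lambda^2t^2. \tag{1}$$

This is the test $f(\lambda)\ge0$. It holds at $0$ and fails at $t_{\max}$. It therefore holds at the left end and fails at the right end of the final interval of Theorem 1.

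At interior points of that interval, both $\mathbf d$ and $-\mathbf d$ are feasible directions. Hence $\mathbf d^T(t\boldsymbol\mu+\mathbf V\mathbf p+t\mathbf V\mathbf d)=0$ identically, which gives

$$\mathbf d^T\mathbf V\mathbf p=0,\qquad \mathbf d^T(\boldsymbol\mu+\mathbf V\mathbf d)=0,\qquad V(\mathbf p+t\mathbf d)=V(\mathbf p)+t^2V(\mathbf d). \tag{2}$$

It follows that $V(\mathbf d)<\bar\lambda^2$ and that the interval contains

$$t^*=\sqrt{V(\mathbf p)/(\bar\lambda^2-V(\mathbf d))}.$$

We claim that $\mathbf x^*=\mathbf p+t^*\mathbf d$ is optimal.

If $t^*>0$, we argue as in [1, 4]. Since $\sqrt{V(\mathbf x^*)}=\bar\lambda t^*$, the gradient of the MSDMCF objective at $\mathbf x^*$ is $\boldsymbol\mu+\mathbf V\mathbf x^*/t^*$. This is a positive multiple of the gradient for MV($t^*$), so convexity gives the claim.

If $t^*=0$, then $\mathbf V\mathbf p=\mathbf 0$. Optimality at an interior $t$, together with (2), gives $(\mathbf x-\mathbf p)^T(\boldsymbol\mu+\mathbf V\mathbf d)\ge0$ for all $\mathbf x\in\mathcal X$. By Cauchy-Schwarz,

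$$\boldsymbol\mu^T\mathbf p\le\boldsymbol\mu^T\mathbf x+\mathbf x^T\mathbf V\mathbf d\le\boldsymbol\mu^T\mathbf x+\bar\lambda\sqrt{V(\mathbf x)}.\qquad\square$$

With the strongly polynomial solver of [12], the total is $O(m^5\log^2m)$ operations. The algorithm is then strongly polynomial apart from the final square root.

## 3 ALGORITHM

We first write the optimality conditions in a form that treats primal and dual variables alike. Replace each arc $a$ by a path made of the following *elements*:

- a forward *bound element* with flow $s_e=x_a$;
- a backward *bound element* with flow $s_e=u_a-x_a$;
- if $v_a>0$, a forward *resistor* with flow $s_e=x_a$ and resistance $v_e=v_a$.

There are $M$ elements, where $2m\le M\le3m$. Let $L$ be the space of circulations of the new graph, so that $L^\perp$ is the space of potential differences. Let $s^0$ be the image of $\mathbf x(0)$. Let $c$ equal $-\mu_a$ on the forward bound element of each arc $a$, and zero elsewhere.

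The Karush-Kuhn-Tucker conditions of MV($t$) ask for a pair $z=(s,y)$ with

$$s\in s^0+L,\qquad y\in tc+L^\perp, \tag{3}$$

$$y_e=v_es_e\ \text{ on resistors},\qquad s_e\ge0,\ \ r_e\ge0,\ \ s_er_e=0\ \text{ on bound elements}. \tag{4}$$

Here and below, $r_e=-y_e$ is the multiplier of the bound. We call such a pair a *solution at $t$*. Given an optimal flow, $y$ is found by a shortest path computation. Any two pairs satisfying (4) have $(s_e-s'_e)(y_e-y'_e)\ge0$ for every $e$.

A pair of numbers $(\xi_e,\eta_e)$ is *$(\Delta,\varepsilon)$-small* if $|\xi_e|\le\Delta$ **or** $|\eta_e|\le\varepsilon$. All norms and distances are $\ell_1$. The following is the form of the no-gain property that we need.

**Lemma 1.** *Suppose $\xi$ is within distance $\Delta$ of $L$, $\eta$ is within distance $\varepsilon$ of $L^\perp$, and $\xi_e\eta_e\ge0$ for all $e$. Then every pair $(\xi_e,\eta_e)$ is $(\Delta,\varepsilon)$-small.*

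*Proof.* The positive node imbalances of $\xi$ sum to at most $\Delta$. So $\xi$ decomposes conformally into cycles and paths, where the paths have total value at most $\Delta$. If $|\xi_e|>\Delta$, then $e$ lies on one of the cycles. Let $\chi\in L$ be its signed incidence vector. Every term of $\chi^T\eta$ is nonnegative, so $|\eta_e|\le\chi^T\eta\le\varepsilon$. $\square$

The next lemma lets us pass from the interior of an interval to its ends. Its proof uses the sensitivity problem of [4, Section 3.3].

**Lemma 2.** *A solution at $t>0$ is a limit of solutions at parameters tending to $t$, from either side. A solution at $0$ with flow $\mathbf x(0)$ is such a limit from the right.*

*Proof.* Let $z$ be the solution, $\mathbf x$ its flow, and $\kappa=\pm1$ the side. Consider the circulations $\dot{\mathbf x}$ whose induced changes $\dot s$ on bound elements satisfy $\dot s_e\ge0$ when $s_e=0$, and $\dot s_e=0$ when $r_e>0$. Minimize $\kappa\boldsymbol\mu^T\dot{\mathbf x}+\frac12V(\dot{\mathbf x})$ over this cone.

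If $\dot{\mathbf x}$ is in the cone and $\mathbf V\dot{\mathbf x}=\mathbf 0$, then $\mathbf x+\delta\dot{\mathbf x}$ is optimal at $t$ for small $\delta>0$, with the same multipliers. Thus $\boldsymbol\mu^T\dot{\mathbf x}=0$ if $t>0$, and $\boldsymbol\mu^T\dot{\mathbf x}\ge0$ if $t=0$. The convex quadratic program is therefore bounded and has a minimizer.

Its multipliers satisfy $\dot r_e=0$ when $s_e>0$. When $s_e=r_e=0$, they satisfy $\dot r_e\ge0$ and $\dot r_e\dot s_e=0$. Hence $z+\delta\dot z$ is a solution at $t+\kappa\delta$ for small $\delta>0$. $\square$

The algorithm works in rounds. A round starts with solutions at the two ends of the current interval, where the flow used at $0$ is always $\mathbf x(0)$. Their linear interpolation $\bar z(t)$ is the *interpolant*. It satisfies (3) and (4), except possibly for $\bar s_e\bar r_e=0$.

To *fix the signs* of $N$ affine functions of $t$, we run a binary search over their roots. This takes $O(\log N)$ queries and $O(N)$ operations. Afterwards, each function has a known constant sign in the interior of the current interval.

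For the analysis, fix a point $t^\circ$ in the interior of the final interval, and a solution $z^\circ$ at $t^\circ$. An interpolant *covers* $(\Delta,\varepsilon)$ if $(\bar s_e(t^\circ),\bar r_e(t^\circ))$ is $(\Delta,\varepsilon)$-small for every bound element $e$. The goal is to cover $(0,0)$. We use the constants

$$C_0=2M^2,\qquad C=24M^4,\qquad G=C^3,\qquad K=2GM^3 .$$

### 3.1 Bounding slacks and multipliers

Fix the signs of all differences $\bar s_e-\bar s_{e'}$, and order the bound elements by increasing $\bar s_e$. For $k=0,\dots,2m$, let $X_k(t)$ be the sum of $\bar s_e(t)$ over the first $k$ bound elements. Let $Y_k(t)$ be the sum of $\bar r_e(t)$ over the other bound elements. Then fix the signs of all functions

$$\bar s_e-X_k,\qquad \bar r_e-Y_k,\qquad v_eX_k-Y_l .$$

**Lemma 3.** *For each bound element $e$, we can compute functions $S_e\in\{2MX_k\}_k\cup\{\infty\}$ and $R_e\in\{2MY_k\}_k\cup\{\infty\}$ with the following properties.*

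*(a) Every solution at an interior point $t$ of the current interval has $s_e\le S_e(t)$ and $r_e\le R_e(t)$.*

*(b) If $\bar z$ covers $(\Delta,\varepsilon)$, then $(S_e(t^\circ),R_e(t^\circ))$ is $(C_0\Delta,C_0\varepsilon)$-small.*

*Proof.* Fix $k$, an interior point $t$ and a solution $z$ at $t$. Write $X=X_k(t)$ and $Y=Y_k(t)$. Form $z^k$ from $\bar z(t)$ by setting to zero the entries summed in $X$ and $Y$. Then $z^k$ satisfies (4). By Lemma 1, every pair in $(\xi,\eta)=z-z^k$ is $(X,Y)$-small.

Color the elements as follows.

- *Red:* resistors with $v_eX\ge Y$, and bound elements with $r^k_e>Y$.
- *Blue:* the other resistors, and bound elements with $s^k_e>X$.
- *Black:* the remaining bound elements.

Red elements have $|\xi_e|\le X$. For a resistor, this follows from $\eta_e=v_e\xi_e$. For a bound element, the alternative $|\eta_e|\le Y$ forces $r_e>0$, and so $s_e=s_e^k=0$. Symmetrically, blue elements have $|\eta_e|\le Y$. Black elements have $\xi_e\ge-X$ and $\eta_e\le Y$, because $s_e,r_e\ge0$.

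Form a digraph from the black elements in their own direction and the blue elements in both directions. Let $e$ be black.

Suppose $e$ lies on a directed cycle. The signed sum of $\eta$ around the cycle is at least $-Y$, and each term is at most $Y$. So $\eta_e\ge-MY$, and $r_e\le2MY$.

Otherwise, $e$ enters the set of nodes reachable from its head. Every element crossing the boundary of this set is red, or is black and entering. The net inflow of $\xi$ is at most $X$, and each term is at least $-X$. So $\xi_e\le MX$, and $s_e\le2MX$.

Red bound elements have $s_e\le X$, and blue ones have $r_e\le Y$. Thus, for each $k$, every bound element receives one of the bounds $s_e\le2MX_k$ and $r_e\le2MY_k$. Which one it receives depends only on the fixed signs. Since $X_k$ is nondecreasing and $Y_k$ is nonincreasing in $k$, there is a best bound of each kind. Call these $S_e$ and $R_e$, using $\infty$ when there is none. This proves (a).

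For (b), let $k$ be the number of bound elements with $\bar s_e(t^\circ)\le\Delta$. Then $X_k(t^\circ)\le M\Delta$ and $Y_k(t^\circ)\le M\varepsilon$. $\square$

Each pair of positive numbers $(\Delta,\varepsilon)$ now defines a *pattern* $(P,Q,W,H)$. Here $P$, $Q$ and $W$ partition the bound elements, with

$$P=\{e:S_e(t^\circ)\le\Delta\},\qquad Q=\{e\notin P:R_e(t^\circ)\le\varepsilon\},$$

and $H$ is the set of resistors with $v_e>\varepsilon/\Delta$.

There are only $O(m^2)$ patterns. Indeed, the values $2MX_k(t^\circ)$ and $2MY_l(t^\circ)$ divide the $(\Delta,\varepsilon)$-quadrant into $O(m^2)$ rectangles, and each ray $\varepsilon=v_e\Delta$ meets $O(m)$ of them. The fixed signs give the position of every ray relative to every rectangle. The algorithm can therefore list all patterns in $O(m^3)$ operations without knowing $t^\circ$.

Call $(\Delta,\varepsilon)$ *ready* if

$$s_e^\circ\le G\Delta\quad\text{and}\quad r_e^\circ\le G\varepsilon\qquad\text{for all }e\in W. \tag{5}$$

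The algorithm does not know which pairs are ready, so it treats all patterns together.

### 3.2 Newton step

For a spanning forest $T$, consider the linear system formed by (3), the resistor equations, and

$$y_e=0\ \text{ for bound elements in }T,\qquad s_e=0\ \text{ for bound elements outside }T. \tag{6}$$

This system is square and nonsingular. To see this, note that a homogeneous solution has $0=s^Ty=\sum v_es_e^2$, where the sum is over resistors. It therefore vanishes on resistors. Then $s$ is a circulation supported on $T$, and $y$ is a potential difference vanishing on $T$, so both are zero. The unique solution of the system is affine in $t$.

For each pattern we construct two affine residual vectors in three steps.

**(i)** Give weight $0$ to $Q\cup W$, weight $1$ to resistors, and weight $2$ to $P$. Let $\hat z(t)$ solve the system above for a minimum spanning forest. Let $z^\flat(t)$ equal $\hat z(t)$ on resistors and $(0,0)$ on bound elements.

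**(ii)** Take a second minimum spanning forest $T'$, for the weights $w_e=0$ on $Q$, $w_e=v_e$ on resistors, $w_e=\varepsilon/\Delta$ on $W$, and $w_e=\infty$ on $P$. The pattern determines a nondecreasing order of these weights, which is all that is needed. Let $\tilde s(t)\in s^0+L$ agree with $s^\flat(t)$ outside $T'$. Let $\tilde y(t)\in tc+L^\perp$ agree with $y^\flat(t)$ on $T'$.

**(iii)** Define

$$\varphi_e=\begin{cases}\tilde s_e&e\in P\cup W\\ \tilde s_e-\tilde y_e/v_e&e\in H\\0&\text{otherwise,}\end{cases}\qquad \psi_e=\begin{cases}\tilde y_e&e\in Q\cup W\\ \tilde y_e-v_e\tilde s_e&e\text{ a resistor outside }H\\0&\text{otherwise.}\end{cases}$$

The Newton step fixes the signs of all coordinates of $\varphi$ and $\psi$, for all patterns, in one binary search. After it, the functions

$$A(t)=\sum_{e\in P}S_e(t)+\frac{\|\varphi(t)\|}{K},\qquad B(t)=\sum_{e\in Q}R_e(t)+\frac{\|\psi(t)\|}{K}$$

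are affine and nonnegative on the current interval.

**Lemma 4.** *If $(\Delta,\varepsilon)$ is ready, its pattern has $A(t^\circ)\le2M\Delta$ and $B(t^\circ)\le2M\varepsilon$.*

*Proof.* All quantities are evaluated at $t^\circ$. By (5) and Lemma 3, $s_e^\circ\le G\Delta$ on $P\cup W$, and $r_e^\circ\le G\varepsilon$ on $Q\cup W$.

Let $T$ be the forest of step (i), and put $(\xi,\eta)=z^\circ-\hat z\in L\times L^\perp$. The fundamental cycle of an element of $(Q\cup W)\setminus T$ lies in $Q\cup W$. Subtract multiples of these cycles to make $\xi$ vanish on $(Q\cup W)\setminus T$. The fundamental cut of an element of $P\cap T$ lies in $P$. Subtract multiples of these cuts to make $\eta$ vanish on $P\cap T$. No resistor entry changes.

Now $|\xi_e|\le G\Delta$ on bound elements outside $T$, and $|\eta_e|\le G\varepsilon$ on bound elements in $T$. Set these entries to zero and apply Lemma 1. Each resistor is $(GM\Delta,GM\varepsilon)$-small and has $\eta_e=v_e\xi_e$. Together with the first paragraph, this gives

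$$|s_e^\flat-s_e^\circ|\le GM\max(\Delta,\varepsilon/w_e)\ \ (e\notin Q),\qquad |y_e^\flat-y_e^\circ|\le GM\max(w_e\Delta,\varepsilon)\ \ (e\notin P).$$

For $e\in T'$, the entry $\tilde s_e-s_e^\circ$ is a signed sum of entries of $s^\flat-s^\circ$ over the other elements of its fundamental cut. These have weight at least $w_e$. For $e\notin T'$, the entry $\tilde y_e-y_e^\circ$ is a signed sum of entries of $y^\flat-y^\circ$ over the other elements of its fundamental cycle. These have weight at most $w_e$. Hence

$$|\tilde s_e-s_e^\circ|\le GM^2\max(\Delta,\varepsilon/w_e)\ \ (e\notin Q),\qquad |\tilde y_e-y_e^\circ|\le GM^2\max(w_e\Delta,\varepsilon)\ \ (e\notin P).$$

Since $y_e^\circ=v_es_e^\circ$ on resistors, each case of step (iii) gives $|\varphi_e|\le2GM^2\Delta$ and $|\psi_e|\le2GM^2\varepsilon$. So $\|\varphi\|\le K\Delta$ and $\|\psi\|\le K\varepsilon$. The sums over $P$ and $Q$ are at most $M\Delta$ and $M\varepsilon$. $\square$

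### 3.3 Bisection step

Let $[t_1,t_2]$ be the interval after the Newton step. Write $t=\theta_1t_1+\theta_2t_2$ with $\theta_1+\theta_2=1$, and use the coordinate $\omega=\theta_2/\theta_1\in[0,\infty]$. Put $A_i=A(t_i)$ and $B_i=B(t_i)$. The *critical ratios* are

$$\frac{A_1}{A_2},\qquad\frac{B_1}{B_2},\qquad\frac{v_eA_1}{B_2},\qquad\frac{B_1}{v_eA_2},$$

taken over all patterns and resistors, whenever numerator and denominator are positive. There are $O(m^3)$ of them.

Run a binary search over the points $\omega=\gamma/K$ and $\omega=K\gamma$, for all critical $\gamma$. Two outcomes are possible.

- *Narrow case.* The remaining range of $\omega$ lies in $[\gamma/K,K\gamma]$ for some critical $\gamma$. Bisect this range $\lceil3\log_2K\rceil$ times. Afterwards $\omega$ varies by a factor of at most $1+1/K$, and so do $\theta_1$ and $\theta_2$.
- *Wide case.* For every critical $\gamma$, the range lies in $[0,\gamma/K]$ or in $[K\gamma,\infty]$. Make no further query.

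**Lemma 5.** *For each pattern and each $\delta>0$, there are affine functions $\alpha,\beta$ that are positive in the interior of the resulting interval and satisfy the following there.*

*(a) $A\le\alpha$ and $B\le\beta$. Also $\alpha(t^\circ)\le\max(2A(t^\circ),\delta)$ and $\beta(t^\circ)\le\max(2B(t^\circ),\delta)$.*

*(b) Any two values of $\varphi/\alpha$ are within distance $1$, and so are any two values of $\psi/\beta$.*

*(c) Either $\beta/\alpha$ is constant, or every resistor satisfies one of the inequalities $Kv_e\le\beta/\alpha$ and $v_e\ge K\beta/\alpha$ throughout.*

*Proof.* Suppose first that neither $A$ nor $B$ vanishes identically. Note that $\|\varphi(t_i)\|\le KA_i$ and $\|\psi(t_i)\|\le KB_i$.

In the narrow case, take the constants $\alpha=2A(t^\circ)$ and $\beta=2B(t^\circ)$. Then (a) and (c) are immediate. Each $\theta_i$ varies by at most $\theta_i(t^\circ)/K$, so $\varphi$ varies by at most $\sum_i\theta_i(t^\circ)A_i=A(t^\circ)$. The same argument applies to $\psi$, and (b) follows.

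In the wide case, one term $\theta_iA_i$ of $A=\theta_1A_1+\theta_2A_2$ is at least $K$ times the other throughout. Put $\alpha=2\theta_iA_i$, and define $\beta=2\theta_jB_j$ in the same way. Then (a) holds. The vector $\varphi/\alpha$ stays within distance $1/2$ of $\varphi(t_i)/(2A_i)$, and similarly for $\psi/\beta$. This gives (b). If $i=j$, then $\beta/\alpha$ is constant. Otherwise $\beta/(v_e\alpha)$ equals $\omega/\gamma$ or $\gamma/\omega$ for a critical $\gamma$, which gives (c).

Finally, if only $A$ vanishes identically, then so does $\varphi$. Choose $\beta$ as above, and let $\alpha$ be a small positive multiple of it. The case of $B$ is symmetric. If both vanish, take $\alpha=\beta=\delta$. $\square$

### 3.4 Hybrid algorithm

Figure 1 assembles the steps.

**FIGURE 1: Pseudocode for the search**

```
compute solutions at 0 and t_max
repeat 4m + 1 times
    form the interpolant; compute bounds and patterns     (Section 3.1)
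    fix the signs of the residuals of all patterns        (Section 3.2)
    search the critical ratios; bisect if narrow          (Section 3.3)
    compute solutions at both ends of the interval
    adjust the ends to control number sizes               (Appendix)
return the flow p + t d of the interpolant
```

The adjustment in the Appendix either ends the search with a correct output, or passes to a subinterval with solutions at its ends. The next lemma applies to any such subinterval.

**Lemma 6.** *If $(\Delta,\varepsilon)$ is ready in some round, then the interpolant at the end of that round covers $(12M^2\Delta,12M^2\varepsilon)$.*

*Proof.* Take $\alpha,\beta$ from Lemma 5 with $\delta=\min(\Delta,\varepsilon)$. By Lemma 4, $\alpha(t^\circ)\le4M\Delta$ and $\beta(t^\circ)\le4M\varepsilon$.

For a solution $(s,y)$ at an interior point $t$, define

$$\xi=s-\tilde s(t)+\varphi(t),\qquad\eta=y-\tilde y(t)+\psi(t).$$

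By construction and Lemma 3, these vectors have the following properties:

- $\xi-\varphi(t)\in L$ and $\eta-\psi(t)\in L^\perp$;
- $\eta_e=v_e\xi_e$ on resistors;
- $\xi_e=s_e$ on $P\cup W$, and $\eta_e=y_e$ on $Q\cup W$;
- $\sum_{e\in P}|\xi_e|\le\sum_{e\in P}S_e(t)\le\alpha(t)$, and similarly $\sum_{e\in Q}|\eta_e|\le\beta(t)$.

Take solutions at two interior points $t'<t^\circ<t''$, and mark the corresponding quantities with primes. Form

$$\Xi=\frac{\xi'}{\alpha'}-\frac{\xi''}{\alpha''},\qquad\Theta=\frac{\eta'}{\beta'}-\frac{\eta''}{\beta''},$$

and then set $\Xi$ to zero on $P$ and $\Theta$ to zero on $Q$. By Lemma 5(b) and the last property, $\Xi$ is within distance $3$ of $L$, and $\Theta$ is within distance $3$ of $L^\perp$. By (4), $\Xi_e\Theta_e\ge0$ on all bound elements. If $\beta/\alpha$ is constant, the same holds on resistors.

Suppose that $\beta/\alpha$ is not constant, and let $e$ be a resistor with $Kv_e\le\beta/\alpha$ throughout. Consider $\Xi^*=\xi'/\beta'-\xi''/\beta''$, again set to zero on $P$. Its entrywise products with $\Theta$ are all nonnegative. Since $\|\varphi\|+\sum_PS_e\le K\alpha$, it is within distance $K(\alpha'/\beta'+\alpha''/\beta'')\le2/v_e$ of $L$. Lemma 1 gives $|\Theta_e|\le3$ or $|\Theta_e|=v_e|\Xi_e^*|\le2$. Symmetrically, a resistor with $v_e\ge K\beta/\alpha$ throughout has $|\Xi_e|\le3$. Set these entries to zero, one for each resistor.

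In both cases all products are now nonnegative, and both distances are at most $3+3m\le3M$. By Lemma 1, $(\Xi_e,\Theta_e)$ is $(3M,3M)$-small for $e\in W$. We claim that every bound element satisfies

$$\max\Big(\frac{s_e'}{\alpha'},\frac{s_e''}{\alpha''}\Big)\le3M\quad\text{or}\quad\max\Big(\frac{r_e'}{\beta'},\frac{r_e''}{\beta''}\Big)\le3M. \tag{7}$$

For $e\in P\cup Q$, this follows from the last property above. For $e\in W$, either one maximum is zero, or complementarity makes the two maxima equal to $|\Xi_e|$ and $|\Theta_e|$.

Because $\alpha$ and $\beta$ are affine, (7) shows that the interpolation of the two solutions, evaluated at $t^\circ$, is $(3M\alpha(t^\circ),3M\beta(t^\circ))$-small on every bound element. By Lemma 2, we can let $t'$ and $t''$ tend to the ends of the interval while the solutions tend to those stored there. Smallness is preserved in the limit. $\square$

*Proof of Theorem 1.* We may assume that all $4m+1$ rounds are performed.

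For every bound element with $s_e^\circ>0$, mark the two integer powers of $C$ in $[s_e^\circ/(C_0C^2),\,s_e^\circ/C_0)$. List the marked powers as $\Delta_1>\dots>\Delta_{N_1}$. Continue the list with any decreasing sequence of smaller powers of $C$, and put $\Delta_i=\infty$ for $i\le0$. Define $\varepsilon_j$ and $N_2$ in the same way from the multipliers $r_e^\circ$. By complementarity, $N_1+N_2\le4m$.

For $i\ge1$ we have $\Delta_{i+1}\le\Delta_i/C$, and for every bound element,

$$s_e^\circ\le C_0\Delta_{i-2}\ \Longrightarrow\ s_e^\circ\le C_0C^2\Delta_i. \tag{8}$$

Indeed, if $s_e^\circ>0$, both powers marked for $e$ are below $\Delta_{i-2}$, so the smaller one has index at least $i$. The same statements hold for $\varepsilon_j$ and $r_e^\circ$.

We show by induction on $h$ that

$$\text{after $h$ rounds, the interpolant covers $(\Delta_i,\varepsilon_j)$ whenever $i+j\le h+1$.} \tag{9}$$

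Coverage is trivial when $i\le0$ or $j\le0$, which settles $h=0$.

Assume (9), and let $i,j\ge1$ with $i+j\le h+2$. In round $h+1$, consider the pair

$$\Delta=C_0\Delta_i/C,\qquad\varepsilon=C_0\varepsilon_j/C.$$

If $e$ belongs to its set $W$, then $S_e(t^\circ)>\Delta\ge C_0\Delta_{i+1}$. The interpolant covers $(\Delta_{i+1},\varepsilon_{j-2})$, so Lemma 3 gives

$$r_e^\circ\le R_e(t^\circ)\le C_0\varepsilon_{j-2}.$$

By the analogue of (8), $r_e^\circ\le C_0C^2\varepsilon_j=G\varepsilon$. In the same way, coverage of $(\Delta_{i-2},\varepsilon_{j+1})$ gives $s_e^\circ\le G\Delta$. The pair is therefore ready. By Lemma 6, the next interpolant covers $(12M^2\Delta,12M^2\varepsilon)=(\Delta_i,\varepsilon_j)$. This proves (9).

After $4m+1$ rounds, the interpolant covers $(\Delta_{N_1+1},\varepsilon_{N_2+1})$. These two numbers can be chosen arbitrarily small, and the algorithm does not depend on them. So every bound element has $\bar s_e(t^\circ)=0$ or $\bar r_e(t^\circ)=0$. A nonnegative affine function that vanishes at an interior point vanishes identically. The interpolant is thus a solution throughout the final interval.

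It remains to count the work. A round performs a constant number of binary searches over $O(m^3)$ points, and $O(\log K)$ bisections. This takes $O(\log m)$ queries. It also solves two subproblems.

The sets $P$ are nested. With a fixed rule for ties, adding one element to $P$ changes the forest of step (i) by at most one exchange, and so changes at most two equations in (6). One matrix inversion and $O(m)$ updates of rank at most two give all the $\hat z$ in $O(m^3)$ operations. Steps (ii) and (iii) take $O(m\log m)$ operations per pattern. The rest of the round takes $O(m^3)$ operations. The total over all rounds is $O(m^4\log m)$. Number sizes are treated in the Appendix. $\square$

## 4 GENERALIZATION TO OTHER RISK CRITERIA

The objective enters the search only through the answers to its queries. Other criteria can therefore be treated by changing the answers.

**Corollary 1.** *For independent arc costs, each of the following takes $O(m\log m)$ linear or mean-variance MCF subproblems and $O(m^4\log m)$ further operations.*

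*(a) Solving $\min\{\boldsymbol\mu^T\mathbf x:\mathbf x\in\mathcal X,\ V(\mathbf x)\le\bar V\}$ exactly, with one square root.*

*(b) Solving $\min_{\mathbf x\in\mathcal X}\boldsymbol\mu^T\mathbf x+g(V(\mathbf x))$, or reducing it to the scalar equation $2t\,g'(V(\mathbf p)+t^2V(\mathbf d))=1$ on an interval containing a root. Here $g\circ V$ is assumed convex on $\mathcal X$, and $g'$ continuous and positive on $V(\mathcal X)$. The reduction evaluates $g'$ at $O(m\log m)$ points.*

*Proof.* We first choose $t_{\max}$. Solve the linear MCF problem for $\boldsymbol\mu$, obtaining reduced costs $\mu_a'$. Fix the arcs with $\mu_a'\ne0$ at their optimal bounds, and minimize $\frac12V$. This gives a flow $\mathbf x^\infty$ and reduced marginal costs $\nu_a$. Choose $t_{\max}>0$ larger than every ratio $|\nu_a|/|\mu_a'|$ with $\mu'_a\neq0$. For all $t\ge t_{\max}$, the reduced costs $t\mu_a'+\nu_a$ certify that $\mathbf x^\infty$ is optimal for MV($t$).

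(a) If $V(\mathbf x(0))>\bar V$, the problem is infeasible. If $V(\mathbf x(0))=\bar V$, then $\mathbf x(0)$ is optimal. If $V(\mathbf x^\infty)\le\bar V$, then $\mathbf x^\infty$ is optimal.

Otherwise, answer "right" exactly when $V(\mathbf x(t))\le\bar V$. By (2), the final interval contains a $t>0$ with $V(\mathbf p)+t^2V(\mathbf d)=\bar V$. The flow $\mathbf p+t\mathbf d$ is optimal for MV($t$) and has variance $\bar V$. No flow of variance at most $\bar V$ can then have smaller mean.

(b) If $2t\,g'(V(\mathbf x(t)))=1$, the gradient of the objective at $\mathbf x(t)$ is a positive multiple of the gradient for MV($t$), so $\mathbf x(t)$ is optimal. If $2t_{\max}g'(V(\mathbf x^\infty))\le1$, this applies to $\mathbf x^\infty$ for some $t\ge t_{\max}$. Otherwise, answer "right" exactly when $2t\,g'(V(\mathbf x(t)))\le1$. By (2) and continuity, the final interval contains a root. $\square$

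## 5 LOWER BOUND

Our search uses $\bar\lambda$ only through test (1), apart from the initial interval and the final formula. The initial interval can be made independent of $\bar\lambda$ as in Section 4. We now show that searches of this kind need linearly many tests. The construction adapts the counting networks of Zadeh [14] and Disser and Skutella [3].

**Theorem 3.** *For every $k\ge1$, there is a network with $m=4k+2$ arcs and positive variances that has the following property. Suppose a deterministic algorithm knows the network, learns about $\bar\lambda$ only through tests (1), and returns an interval containing the root $t^*$ on which $\mathbf x(t)$ is affine. Then it makes at least $k-1$ tests for some $\bar\lambda$.*

*Proof.* Let $\mathcal G_0$ be a single arc $(o_0,d_0)$ with mean $1$ and capacity $1$. Obtain $\mathcal G_i$ from $\mathcal G_{i-1}$ by adding nodes $o_i,d_i$ and four arcs of capacity $2^{i-1}$:

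- $(o_i,o_{i-1})$ and $(d_{i-1},d_i)$, with mean $0$;
- $(o_i,d_{i-1})$ and $(o_{i-1},d_i)$, with mean $3^i$.

Let $F_i(q)$ be the least mean cost of sending $q\in[0,2^i]$ units from $o_i$ to $d_i$. This function is convex and piecewise linear. We claim that its slopes lie in $[1,2\cdot3^i]$ and that the optimal flow is unique.

This is clear for $i=0$. For $i\ge1$, each of the two costly new arcs must carry at least $\max(0,q-2^{i-1})$. The amount $q'$ passing through $\mathcal G_{i-1}$ is therefore at most $\min(q,2^i-q)$. Equality is feasible, and it determines the flows on the four new arcs. The least cost for a given $q'$ is $3^i(q-q')+F_{i-1}(q')$, which strictly decreases in $q'$. So $q'=\min(q,2^i-q)$ at the optimum. Each slope of $F_i$ is a slope of $F_{i-1}$, or $2\cdot3^i$ minus such a slope. The claim follows.

For integer $q$, the numbers $q$ and $q'$ have the same parity. The arc $(o_0,d_0)$ then carries $q\bmod2$.

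Add to $\mathcal G_k$ an arc $(o_k,d_k)$ with mean $0$, variance $1$ and capacity $2^k$, and require $2^k$ units to be sent. If the other variances are zero, MV($t$) minimizes $tF_k(q)+\frac12(2^k-q)^2$. For $j=0,\dots,2^k-1$, put

$$t_j=(2^k-j)/F_k'(j+).$$

These values strictly decrease in $j$, and the unique optimum at $t_j$ has $q=j$.

Now give all other arcs a common variance $\delta>0$. By compactness and uniqueness, the optimum at each $t_j$ converges to the one just described as $\delta\to0$. For small $\delta$, the flow on $(o_0,d_0)$ at $t_j$ is therefore below $1/2$ for even $j$ and above $1/2$ for odd $j$. An interval on which $\mathbf x(t)$ is affine contains at most two of the $t_j$.

Each $t_j$ is the root for $\bar\lambda=\sqrt{V(\mathbf x(t_j))}/t_j$, and this root is unique by [4, Theorem 2]. The algorithm thus needs at least $2^{k-1}$ different outputs, and hence at least $k-1$ tests in the worst case. $\square$

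Theorem 3 does not restrict algorithms that use the numerical value of $\bar\lambda$ in other ways during the search.

## 6 CONCLUSION

For independent arc costs, the correspondence between the mean-standard deviation and mean-variance models yields an exact reduction with $O(m\log m)$ subproblems. The bound does not depend on the data, and the reduction accepts any exact MVMCF solver. Among deterministic searches guided by the sign of the root function, at most a factor of order $\log m$ can be saved.

Our results are worst-case bounds. The constants have not been optimized, and we report no computational experiments. It remains open whether the logarithmic factor can be removed, and whether the number of nodes can replace $m$ on dense networks. The analysis does not cover correlated costs, because our applications of Lemma 1 rely on the separability of the variance.

## APPENDIX

The new ends of the interval are computed from the old ones, so their encoding lengths could grow from round to round. The following adjustment prevents this. We describe it for a left end $\tau>0$. The right end is treated symmetrically, and an end at $0$ is left unchanged.

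Let $z$ be the solution at $\tau$. While the bound elements with $s_e>0$ contain a cycle, change $s$ around it until one of these entries first reaches zero. While the bound elements with $r_e>0$ contain a nonempty cut, change $y$ across it until one of these entries first reaches zero. Both operations preserve (3) and (4).

Afterwards, some spanning forest $T$ contains every bound element with $s_e>0$ and none with $r_e>0$. Let $z^T(t)$ solve the system of Section 3.2 for this forest. Then $z^T(\tau)=z$. Moreover, $z^T(t)$ is a solution at $t$ on a closed interval containing $\tau$. Let $\tau'\in[\tau,\infty]$ be the right end of that interval.

- If $\tau'$ is at or beyond the right end of the current interval, stop and return the flow of $z^T$.
- If $\tau'=\tau$, keep this end, with the solution $z^T(\tau)$.
- Otherwise, query $\tau'$. On "left", stop and return the flow of $z^T$. On "right", the new left end is $\tau'$, with the solution $z^T(\tau')$.

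This takes at most one query and $O(m^3)$ operations. If the search continues, the end is a root of a coordinate of $z^T$. The coefficients of $z^T$ solve a linear system determined by $T$ and the original data. Hence the end and its solution have size bounded by one fixed polynomial in the input length, in every round.

Within a round, all numbers arise from the ends and the input through subproblem solves, inverses of such linear systems, a bounded number of layers of sums, products and quotients, and $O(\log m)$ bisections. They therefore have polynomial size as well.

## REFERENCES

[1] A. Atamtürk and A. Gómez. Simplex QP-based methods for minimizing a conic quadratic objective over polyhedra. *Mathematical Programming Computation*, 11:311–340, 2019. arXiv:1706.05795.

[2] B. Cui, H. Li, and X. Miao. Extending Tardos's theorem to separable convex quadratic programming. arXiv:2610.07465, 2026.

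[3] Y. Disser and M. Skutella. The simplex algorithm is NP-mighty. arXiv:1311.5935, 2013.

[4] C. Gokalp, S. D. Boyles, and A. Unnikrishnan. Mean-standard deviation model for minimum cost flow problem. Version of November 6, 2022.

[5] D. S. Hochbaum and J. G. Shanthikumar. Convex separable optimization is not much harder than linear optimization. *Journal of the ACM*, 37(4):843–862, 1990.

[6] M. Holzhauser, S. O. Krumke, and C. Thielen. On the complexity and approximability of budget-constrained minimum cost flows. arXiv:1607.02282, 2016.

[7] M. Klimm and P. Warode. Parametric computation of minimum-cost flows with piecewise quadratic costs. *Mathematics of Operations Research*, 47(1):812–846, 2022.

[8] N. Megiddo. Applying parallel computation algorithms in the design of serial algorithms. *Journal of the ACM*, 30(4):852–865, 1983.

[9] G. J. Minty. Monotone networks. *Proceedings of the Royal Society of London A*, 257:194–212, 1960.

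[10] É. Tardos. A strongly polynomial algorithm to solve combinatorial linear programs. *Operations Research*, 34(2):250–256, 1986.

[11] S. A. Vavasis and Y. Ye. A primal-dual interior point method whose running time depends only on the constraint matrix. *Mathematical Programming*, 74:79–120, 1996.

[12] L. A. Végh. A strongly polynomial algorithm for a class of minimum-cost flow problems with separable convex objectives. *SIAM Journal on Computing*, 45(5):1729–1761, 2016.

[13] D. H. Wolaver. Proof in graph theory of the "no gain" property of resistor networks. *IEEE Transactions on Circuit Theory*, 17, 1970.

[14] N. Zadeh. A bad network problem for the simplex method and other minimum cost flow algorithms. *Mathematical Programming*, 5:255–266, 1973.
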